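\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\calclayout

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}

\title[Projection Algorithms in Hilbert Space]{A Sharp Stepsize Condition for Finite Sum Projection Algorithms in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Sequential, cyclic and parallel projection algorithms with an inner cycle of subgradient steps are studied in an arbitrary real Hilbert space. Xu and Roshchina proved in finite dimensions that, along bounded runs with vanishing nonsummable stepsizes, the objective values tend to the optimal value and all cluster points are optimal. We determine exactly which nonincreasing stepsizes retain this guarantee, for weak cluster points, in infinite dimensions. No smoothness, strong convexity or regularity of the constraints is required. The stepsizes $k^{-a}$ with $0<a<1$ always work, whereas $1/k$ can fail for a linear objective, two constraint sets and a unique solution. For boundedly regular constraints no additional stepsize condition is needed, so the finite-dimensional theorem is a special case.
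\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study the composite minimization problem
\begin{equation}\label{eq:problem}
\min_{x\in C:=\bigcap_{i=1}^M C_i}\, f(x):=\sum_{j=1}^N f_j(x),
\end{equation}
in which the functions $f_j:\HH\to\RR$ are convex and continuous, the sets $C_i$ are closed and convex, and $C\ne\emptyset$. Its optimal value is denoted by $f^*$ and its solution set by $S^*$.

The algorithms of interest use only subgradients of the individual functions and projections onto the individual sets. Starting from any $x_0\in\HH$, they compute
\begin{equation}\label{eq:alg}
\begin{cases}
x_{k,0}=x_k,\\
x_{k,j}=x_{k,j-1}-\lambda_k v_{k,j},\quad v_{k,j}\in\partial f_j(x_{k,j-1}),\quad j=1,\dots,N,\\
x_{k+1}=V_{k+1}x_{k,N},
\end{cases}
\end{equation}
where
\[
V_{k+1}=\begin{cases}
P_{C_M}\cdots P_{C_1} & \text{(sequential method)},\\
P_{C_{(k\bmod M)+1}} & \text{(cyclic method)},\\
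\sum_{i=1}^M\beta_iP_{C_i},\quad \beta_i>0,\ \sum_i\beta_i=1 & \text{(parallel method)}.
\end{cases}
\]
The usual assumptions on the stepsizes and on the subgradients are
\begin{equation}\label{eq:steps}
0<\lambda_k\to0,\qquad \sum_{k=0}^\infty\lambda_k=\infty,
\end{equation}
and, as in \cite{NB},
\begin{equation}\label{eq:Lip}
\|v_{k,j}\|\le L_j,\qquad \min_{v\in\partial f_j(x_k)}\|v\|\le L_j\qquad(1\le j\le N,\ k\ge0).
\end{equation}
Suitable constants $L_j$ exist if $\{x_k\}$ is bounded and each $f_j$ is bounded on bounded sets, by \cite[Proposition~7.8]{BB} and induction on $j$. In finite dimensions they therefore exist for every bounded run.

The sequential method is due to De Pierro and Helou Neto \cite{DN}; related finite-dimensional schemes are analysed in \cite{HD,CZ}. Xu and Roshchina \cite[Theorem~1.1]{XR} treated all three methods. They proved that if $\dim\HH<\infty$, $S^*\neq\emptyset$ and $\{x_k\}$ is bounded, then \eqref{eq:steps} forces $f(x_k)\to f^*$, and all cluster points are optimal. For infinite dimensions they gave a subsequential statement about the parallel method \cite[Theorem~5.2]{XR}, which they describe as incomplete.

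The closest results in Hilbert space have the same limitation or need more structure. For parallel and incremental subgradient methods with fixed point constraints, Iiduka \cite{I1} obtained one optimal weak cluster point, and convergence when some $f_j$ is strongly convex. In \cite{I2} he pointed out that a single optimal cluster point is too weak a guarantee, and obtained the optimality of all weak cluster points for a different algorithm, which uses proximal steps and Halpern anchoring. For the related diagonal methods of bilevel optimization, the main convergence theorems of \cite{AC,BCCH,BCH} assume a H\"olderian error bound or the Attouch--Czarnecki summability condition. Both are restrictions on the geometry of the constraints.

We show that the unmodified algorithm \eqref{eq:alg} needs no restriction of this kind, provided that the stepsizes are chosen correctly. Write
\[
\Lambda(m,n):=\sum_{k=m}^{n-1}\lambda_k\qquad(0\le m\le n).
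\]
The decisive condition is that for every $R>0$
\begin{equation}\label{eq:S}\tag{S}
\sup\{\Lambda(m-p,m):\ 1\le p\le m,\ \Lambda(m,m+p)\le R\}<\infty.
\end{equation}
That is, a block of iterations with bounded total stepsize is never preceded by an equally long block with arbitrarily large total stepsize. We call $\{\lambda_k\}$ \emph{almost decreasing} if there is $\kappa\ge1$ with $\lambda_k\le\kappa\lambda_m$ for all $k\ge m$. The family $\{C_i\}$ is \emph{boundedly regular} \cite{BB} if $\max_i d_{C_i}(z_k)\to0$ implies $d_C(z_k)\to0$ for every bounded sequence $\{z_k\}$, where $d_E$ is the distance to a set $E$.

Our main results are the following two theorems.

\begin{theorem}\label{th:main}
Let $\HH$ be any real Hilbert space, and let $\{x_k\}$ be a bounded sequence generated by the sequential, cyclic or parallel method under \eqref{eq:steps} and \eqref{eq:Lip}. Suppose that one of the following holds:
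\begin{enumerate}
\item[(a)] the family $\{C_i\}$ is boundedly regular;
\item[(b)] $\{\lambda_k\}$ is almost decreasing and satisfies \eqref{eq:S}.
\end{enumerate}
Then $S^*\ne\emptyset$, $f(x_k)\to f^*$, and every weak cluster point of $\{x_k\}$ belongs to $S^*$. In particular, if the solution is unique, then $\{x_k\}$ converges to it weakly.
\end{theorem}

\begin{theorem}\label{th:sharp}
Let $\dim\HH=\infty$ and $M\ge2$, and fix one of the three methods. Suppose that $\{\lambda_k\}$ satisfies \eqref{eq:steps} but not \eqref{eq:S}. Then there is a problem \eqref{eq:problem} with $N=1$, $f$ linear, $C_1$ bounded and $S^*$ a singleton, such that for every $x_0$ the sequence $\{x_k\}$ is bounded, has a nonoptimal weak cluster point, and satisfies $\limsup_k f(x_k)>f^*$.
\end{theorem}

In finite dimensions (a) always holds by compactness, so Theorem~\ref{th:main} contains the theorem of Xu and Roshchina for problem \eqref{eq:problem}. In infinite dimensions, with $M\ge2$, a nonincreasing sequence of stepsizes works for all problems \emph{if and only if} it satisfies \eqref{eq:S}. For nonincreasing stepsizes with $\lambda_k=O(\lambda_{2k})$, condition \eqref{eq:S} reduces to
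\[
k\lambda_k\to\infty
\]
(Lemma~\ref{le:doubling}). Hence $\lambda_k\asymp k^{-a}$ with $0<a<1$ works, and so does $\lambda_k\asymp(\log\log k)/k$, while the classical choice $\lambda_k=1/(k+1)$ does not. The boundedness of the iterates is automatic if one of the sets $C_i$ is bounded or $f$ is coercive (Proposition~\ref{prop:bounded}).

The argument of \cite{XR} passes through $d_C(x_k)\to0$ and $d_{S^*}(x_k)\to0$, and uses compactness for both. We compare $x_n$ with earlier iterates instead, an idea taken from the last-iterate analysis of subgradient methods \cite{SZ,LRVZ}. Here the earlier iterates are infeasible, and the cost of comparing with them grows with the number of iterations rather than with the total stepsize. Condition \eqref{eq:S} relates these two quantities.

Section~\ref{sec:prelim} collects notation and facts about \eqref{eq:S}. Asymptotic feasibility is established in Section~\ref{sec:feas}. Theorems~\ref{th:main} and~\ref{th:sharp} are proved in Sections~\ref{sec:conv} and~\ref{sec:sharp}, and Section~\ref{sec:gen} discusses generalizations, including relaxed projections.

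\section{Notation and Preliminaries}\label{sec:prelim}

Conditions \eqref{eq:steps} and \eqref{eq:Lip} are assumed throughout. We put $L:=\sum_jL_j$ and measure infeasibility by the residual
\[
\rho(x):=\max_{1\le i\le M}d_{C_i}(x).
\]
Both $f$ and $\rho$ are convex and continuous, hence weakly lower semicontinuous. By \eqref{eq:Lip}, $f$ has a subgradient of norm at most $L$ at every $x_k$, so
\begin{equation}\label{eq:fLip}
|f(x_n)-f(x_m)|\le L\|x_n-x_m\|\qquad(m,n\ge0).
\end{equation}

We need a version of the standard projection inequality in which the comparison point may lie outside the set.

\begin{proposition}\label{prop:proj}
If $K\subseteq\HH$ is nonempty, closed and convex, then for all $x,z\in\HH$
\[
\|P_Kx-z\|^2\le\|x-z\|^2-\tfrac12\|x-P_Kx\|^2+2d_K(z)^2.
\]
\end{proposition}

\begin{proof}
Let $p=P_Kx$. Since $\langle x-p,P_Kz-p\rangle\le0$, we have
\begin{align*}
\|p-z\|^2&=\|x-z\|^2-\|x-p\|^2+2\langle x-p,z-p\rangle\\
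&\le\|x-z\|^2-\|x-p\|^2+2\|x-p\|\,d_K(z).
\end{align*}
Now use $2ab\le\frac12a^2+2b^2$.
\end{proof}

The three methods can be treated together in the language of string averaging (see \cite{CZ}). For a \emph{string} $\sigma=(i_1,\dots,i_q)$ of indices from $\{1,\dots,M\}$, let $P_\sigma:=P_{C_{i_q}}\cdots P_{C_{i_1}}$. Given an integer $s\ge1$, we call the method \eqref{eq:alg} \emph{$s$-admissible} if for every $k$
\[
V_{k+1}=\sum_{\sigma\in\Omega_k}\beta_{k,\sigma}P_\sigma,\qquad \beta_{k,\sigma}\ge\frac1s,\qquad\sum_{\sigma\in\Omega_k}\beta_{k,\sigma}=1,
\]
where $\Omega_k$ is a set of strings of length at most $s$, and each index occurs in some string of $\Omega_k\cup\dots\cup\Omega_{k+s-1}$. The sequential and cyclic methods are $M$-admissible, and the parallel method is $s$-admissible for $s\ge\max_i1/\beta_i$. From now on $\{x_k\}$ is generated by an arbitrary $s$-admissible method, and
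\[
\mu:=\frac1{32s^4}.
\]

Next we show that the ratio of the two block lengths in \eqref{eq:S} is immaterial. For $\theta,R>0$ let
\[
\Phi_\theta(R):=\sup\{\Lambda(l,m):\ 0\le l\le m\le n,\ m-l\le\theta(n-m),\ \Lambda(m,n)\le R\}.
\]

\begin{lemma}\label{le:theta}
For each $\theta>0$, condition \eqref{eq:S} holds if and only if $\Phi_\theta(R)<\infty$ for all $R>0$.
\end{lemma}

\begin{proof}
The supremum in \eqref{eq:S} equals $\Phi_1(R)$. It is thus enough to show that if $\Phi_\theta$ is finite-valued, then so is $\Phi_{\theta'}$ for every $\theta'>0$. Take $l\le m\le n$ as in the definition of $\Phi_{\theta'}(R)$ and let $p=n-m$. If $\theta p<1$, then $\Lambda(l,m)\le(\theta'/\theta)\sup_k\lambda_k$.

Otherwise $h:=\lfloor\theta p\rfloor\ge\theta p/2$. The integers $m_i:=\max\{l,m-ih\}$ satisfy $m_0=m$, $m_J=l$ for $J=\lceil2\theta'/\theta\rceil$, and $m_i-m_{i+1}\le\theta(n-m_i)$. By induction, $\Lambda(m_i,n)\le R_i$, where $R_0=R$ and $R_{i+1}=R_i+\Phi_\theta(R_i)$. Hence $\Lambda(l,m)\le R_J$, a bound independent of $l,m,n$.
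\end{proof}

\begin{lemma}\label{le:doubling}
Let $\{\lambda_k\}$ be almost decreasing, and let $\lambda_k\le K\lambda_{2k}$ for all $k$. Then \eqref{eq:S} holds if and only if $k\lambda_k\to\infty$.
\end{lemma}

\begin{proof}
If $m\lambda_m\le R$ for infinitely many $m$, then $\Lambda(m,2m)\le\kappa R$ for these $m$, while $\Lambda(0,m)\to\infty$. So \eqref{eq:S} fails.

Conversely, suppose that $k\lambda_k\to\infty$, and let $1\le p\le m$ and $\Lambda(m,m+p)\le R$. For $k\le2m$ we have $\lambda_m\le K\lambda_{2m}\le K\kappa\lambda_k$, whence $p\lambda_m\le K\kappa R$. Apart from finitely many $m$, this forces $p\le m/2$. For $k\ge m/2$ we have $\lambda_k\le K\lambda_{2k}\le K\kappa\lambda_m$, and therefore $\Lambda(m-p,m)\le(K\kappa)^2R$.
\end{proof}

\section{Asymptotic Feasibility in Hilbert Space}\label{sec:feas}

\subsection{Vanishing of the Residual}

In place of $d_C(x_k)\to0$ we use the following weaker property, which does not depend on \eqref{eq:S}. Its proof comes after two estimates.

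\begin{lemma}\label{le:feas}
If $\{x_k\}$ is bounded, then $\rho(x_k)\to0$. Consequently, all weak cluster points of $\{x_k\}$ lie in $C$.
\end{lemma}

Applying the projections of a string $\sigma\in\Omega_k$ one after another to $x_{k,N}$ produces a polygonal path. Let $r_k$ be the greatest length of these paths.

\begin{lemma}\label{le:step}
The following hold for every $k$.
\begin{enumerate}
\item[(i)] $\|x_{k+1}-x_k\|\le r_k+L\lambda_k$. If $i$ occurs in a string of $\Omega_k$, then also $d_{C_i}(x_k)\le r_k+L\lambda_k$.
\item[(ii)] For all $y,z\in\HH$,
\begin{align*}
\|x_{k+1}-z\|^2\le{}&\|x_k-z\|^2-2\lambda_k\bigl[f(x_k)-f(y)-L\|y-z\|\bigr]\\
&-\frac{r_k^2}{2s^2}+2s\rho(z)^2+L^2\lambda_k^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|x_{k,N}-x_k\|\le L\lambda_k$. All the paths lie in the closed ball of radius $r_k$ about $x_{k,N}$. This ball therefore contains $x_{k+1}$ and meets every $C_i$ used at iteration $k$.

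(ii) The subgradient cycle is handled as in \cite[Lemma~2.1]{NB}. By \eqref{eq:Lip},
\begin{align*}
\langle v_{k,j},x_{k,j-1}-z\rangle&\ge f_j(x_{k,j-1})-f_j(y)-L_j\|y-z\|\\
&\ge f_j(x_k)-f_j(y)-L_j\|y-z\|-\lambda_kL_j\sum_{l<j}L_l.
\end{align*}
Insert this into
\[
\|x_{k,j}-z\|^2\le\|x_{k,j-1}-z\|^2-2\lambda_k\langle v_{k,j},x_{k,j-1}-z\rangle+\lambda_k^2L_j^2
\]
and sum over $j$ to get
\[
\|x_{k,N}-z\|^2\le\|x_k-z\|^2-2\lambda_k\bigl[f(x_k)-f(y)-L\|y-z\|\bigr]+L^2\lambda_k^2.
\]
If the path of $\sigma$ has length $\ell_\sigma$, then the squared lengths of its at most $s$ segments sum to at least $\ell_\sigma^2/s$. Repeated use of Proposition~\ref{prop:proj} gives
\[
\|P_\sigma x_{k,N}-z\|^2\le\|x_{k,N}-z\|^2-\frac{\ell_\sigma^2}{2s}+2s\rho(z)^2.
\]
The claim follows from the convexity of $\|\cdot\|^2$, since the longest path has weight at least $1/s$.
\end{proof}

Both main theorems rest on the next inequality.

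\begin{proposition}\label{prop:key}
If $n-m\ge s$, then for every $z\in\HH$
\begin{multline}\label{eq:key}
\|x_n-z\|^2+\sum_{k=m}^{n-1}\Bigl(2\lambda_k[f(x_k)-f(z)]+\mu\rho(x_k)^2\Bigr)\\
\le\|x_m-z\|^2+2s(n-m)\rho(z)^2+2L^2\sum_{k=m}^{n-1}\lambda_k^2.
\end{multline}
This remains true if $f(z)$ is replaced by $f(y)+L\|y-z\|$ for any $y\in\HH$.
\end{proposition}

\begin{proof}
Let $I$ be a set of $s$ consecutive iteration numbers and let $k\in I$. Each $C_i$ is used at some iteration $l\in I$, so Lemma~\ref{le:step}(i) gives
\[
d_{C_i}(x_k)\le d_{C_i}(x_l)+\|x_k-x_l\|\le2\sum_{h\in I}(r_h+L\lambda_h).
\]
Hence $\sum_{k\in I}\rho(x_k)^2\le8s^2\sum_{k\in I}(r_k^2+L^2\lambda_k^2)$. The integer interval $[m,n)$ is a union of such sets $I$, with each point covered at most twice. Therefore
\[
\mu\sum_{k=m}^{n-1}\rho(x_k)^2\le\frac1{2s^2}\sum_{k=m}^{n-1}(r_k^2+L^2\lambda_k^2).
\]
Add this to the inequalities of Lemma~\ref{le:step}(ii) for $m\le k<n$.
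\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:feas}]
Fix $z\in C$ and an integer $Q\ge s$, and let $D=\sup_k\|x_k-z\|$. The values $f(x_k)$ are bounded by \eqref{eq:fLip}. Thus, on subintervals of $[n-Q,n+1)$, the terms involving $\lambda_k$ in the following applications of \eqref{eq:key} are $o(1)$ as $n\to\infty$. On $[n-Q,n+1)$, comparison with $z$ gives
\[
\mu\sum_{q=0}^Q\rho(x_{n-q})^2\le D^2+o(1).
\]
On $[n-q,n+1)$ with $s\le q\le Q$, comparison with $x_{n-q}$ gives
\[
\mu\rho(x_n)^2\le2s(q+1)\rho(x_{n-q})^2+o(1).
\]
Dividing by $q+1$ and summing, we obtain
\[
\limsup_{n\to\infty}\rho(x_n)^2\cdot\sum_{q=s}^Q\frac1{q+1}\le\frac{2sD^2}{\mu^2}.
\]
Letting $Q\to\infty$ shows that $\rho(x_n)\to0$. The last assertion follows from the weak lower semicontinuity of $\rho$.
\end{proof}

\subsection{Boundedness of the Iterates}

The same inequality yields a criterion for boundedness in terms of the data.

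\begin{proposition}\label{prop:bounded}
Suppose that for some $z\in C$ and $\varepsilon>0$ the set
\[
\{x\in\HH:\ f(x)\le f(z)+\varepsilon,\ \rho(x)\le\varepsilon\}
\]
is bounded, as is the case when some $C_i$ is bounded or $f$ is coercive. Then $\{x_k\}$ is bounded.
\end{proposition}

\begin{proof}
Choose $r$ so that this set lies in the open ball of radius $r$ about $z$, and take $v\in\partial f(z)$. Let $t:=\|x-z\|\ge r$. By convexity, $\max\{f(x)-f(z),\rho(x)\}\ge\varepsilon t/r$. Hence $2\lambda_k[f(x)-f(z)]+\mu\rho(x)^2$ is at least
\[
\min\bigl\{2\lambda_k\varepsilon,\ \mu\varepsilon^2t^2/r^2-2\lambda_k\|v\|t\bigr\}.
\]
The second entry is at least $\mu\varepsilon^2/2$ once $4\lambda_k\|v\|r\le\mu\varepsilon^2$. So there is $k_0$ such that
\begin{equation}\label{eq:outside}
2\lambda_k[f(x)-f(z)]+\mu\rho(x)^2\ge2L^2\lambda_k^2\qquad(k\ge k_0,\ \|x-z\|\ge r).
\end{equation}
Put $a=L\sup_k\lambda_k$. Since $V_{k+1}$ is nonexpansive and fixes $z$, one iteration increases $\|x_k-z\|$ by at most $a$. Given $n\ge k_0$, let $m\in[k_0,n]$ be the least integer such that $\|x_k-z\|\ge r$ for all $m\le k<n$. Then $\|x_m-z\|\le\max\{\|x_{k_0}-z\|,r+a\}$. If $n-m\ge s$, then \eqref{eq:key} and \eqref{eq:outside} give $\|x_n-z\|\le\|x_m-z\|$. Otherwise $\|x_n-z\|\le\|x_m-z\|+sa$.
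\end{proof}

\section{From Asymptotic Feasibility to Optimality}\label{sec:conv}

Given Lemma~\ref{le:feas}, a subsequential result follows by a standard argument (compare \cite[Theorem~3.2]{I1} and \cite[Theorem~5.2]{XR}).

\begin{lemma}\label{le:liminf}
If $\{x_k\}$ is bounded, then $S^*\ne\emptyset$ and $\liminf_kf(x_k)=f^*$.
\end{lemma}

\begin{proof}
For $z\in C$ and all $n$, Lemma~\ref{le:step}(ii) gives
\[
\sum_{k=0}^{n-1}\lambda_k\bigl(2[f(x_k)-f(z)]-L^2\lambda_k\bigr)\le\|x_0-z\|^2.
\]
By \eqref{eq:steps}, $\liminf_kf(x_k)\le f(z)$. Take a subsequence along which this lower limit is attained and which converges weakly, say to $x^*$. Then $x^*\in C$ by Lemma~\ref{le:feas}, and $f^*\le f(x^*)\le\liminf_kf(x_k)\le f^*$.
\end{proof}

It remains to control the upper limit. For $T>1$ let
\[
W_T(n):=\{m:\ 0\le m<n,\ 1\le\Lambda(m,n)\le T\},
\]
and consider the stepsize condition
\begin{equation}\label{eq:W}
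\lim_{T\to\infty}\ \liminf_{n\to\infty}\sum_{m\in W_T(n)}\omega_{m,n}=\infty,\qquad
\omega_{m,n}:=\min\Bigl\{\frac{\lambda_m}{\Lambda(m,n)},\frac1{n-m}\Bigr\}.
\end{equation}
We will see that a large value of $f(x_n)$ forces each $x_m$ with $m\in W_T(n)$ to be either nonoptimal or infeasible by a definite amount. Under \eqref{eq:W} these amounts add up to more than a bounded sequence allows.

\begin{proposition}\label{prop:limsup}
Let $\{x_k\}$ be bounded. If \eqref{eq:W} holds or $\{C_i\}$ is boundedly regular, then $f(x_k)\to f^*$.
\end{proposition}

\begin{proof}
Take $x^*\in S^*$ and put
\[
g_k:=\max\{f(x_k)-f^*,0\},\qquad G:=\sup_kg_k,\qquad D:=\sup_k\|x_k-x^*\|.
\]
By Lemma~\ref{le:liminf}, $f(x_k)-f^*-g_k\to0$, so we must prove that $g_k\to0$.

Fix $T>1$ and write $W=W_T(n)$. In this proof $o(1)$ refers to $n\to\infty$ and is uniform in $m\in W$. By \eqref{eq:steps}, $W$ is nonempty for large $n$ and $\min W\to\infty$. Consequently, for $m\in W$ we have $\sum_{k=m}^{n-1}\lambda_k^2=o(1)$, and $n-m\ge s$ once $n$ is large. Inequality \eqref{eq:key} on $[\min W,n)$ with $z=x^*$ gives
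\begin{equation}\label{eq:budget}
\sum_{m\in W}\bigl(\lambda_mg_m+\rho(x_m)^2\bigr)\le D^2/\mu+o(1).
\end{equation}
For $m\in W$ we have $f(x_m)-f(x_k)\le g_m+o(1)$ uniformly in $k\ge m$. So \eqref{eq:key} with $z=x_m$ gives
\begin{equation}\label{eq:move}
\|x_n-x_m\|^2\le2\Lambda(m,n)g_m+2s(n-m)\rho(x_m)^2+o(1).
\end{equation}
By \eqref{eq:fLip}, $g_n^2\le2Gg_m+2L^2\|x_n-x_m\|^2$. Since $\Lambda(m,n)\ge1$, it follows that
\begin{equation}\label{eq:bump}
g_n^2\le B\bigl[\Lambda(m,n)g_m+(n-m)\rho(x_m)^2\bigr]+o(1),
\end{equation}
where $B:=2G+4sL^2$ does not depend on $T$. Multiply \eqref{eq:bump} by $\omega_{m,n}$ and sum over $W$. These weights sum to at most $T$, so \eqref{eq:budget} yields
\[
\limsup_{n\to\infty}g_n^2\cdot\liminf_{n\to\infty}\sum_{m\in W_T(n)}\omega_{m,n}\le BD^2/\mu.
\]
Under \eqref{eq:W}, letting $T\to\infty$ proves that $g_n\to0$.

Now let $\{C_i\}$ be boundedly regular. Then $d_C(x_k)\to0$ by Lemma~\ref{le:feas}. Apply Proposition~\ref{prop:key} with $y=x_m$ and $z=P_Cx_m$. Since $\rho(z)=0$ and $\|y-z\|=o(1)$, we obtain \eqref{eq:move}, and hence \eqref{eq:bump}, without the term containing $\rho(x_m)$. We may therefore use the weights $\lambda_m/\Lambda(m,n)$ instead of $\omega_{m,n}$. As $\lambda_m=\Lambda(m,n)-\Lambda(m+1,n)$, their sum over $W$ is a Riemann sum converging to $\int_1^Tdt/t$. Thus $\limsup_ng_n^2\cdot\log T\le BD^2/\mu$ for every $T>1$, and again $g_n\to0$.
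\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that (b) implies \eqref{eq:W}. For almost decreasing stepsizes $\Lambda(m,n)\le\kappa(n-m)\lambda_m$, so
\[
\omega_{m,n}\ge\frac1{\kappa(n-m)}.
\]
Fix an integer $\theta\ge1$ and let $T=2+\Phi_\theta(2)$, which is finite by Lemma~\ref{le:theta}. For large $n$, let $p$ be the least integer with $\Lambda(n-p,n)\ge1$. By \eqref{eq:steps}, $n-p\to\infty$, and so eventually $\Lambda(n-p,n)\le2$. Put $l=\max\{0,n-(1+\theta)p\}$. The definition of $\Phi_\theta$ gives $\Lambda(l,n)\le T$. Since $\Lambda(0,n)\to\infty$, we must have $l=n-(1+\theta)p$ for large $n$. Then $W_T(n)$ contains all integers from $l$ to $n-p$, and
\[
\sum_{m\in W_T(n)}\omega_{m,n}\ge\frac1\kappa\sum_{q=p}^{(1+\theta)p}\frac1q\ge\frac{\log(1+\theta)}\kappa.
\]
The left side is nondecreasing in $T$ and $\theta$ is arbitrary, so \eqref{eq:W} holds.

In both cases (a) and (b), Lemma~\ref{le:liminf} and Proposition~\ref{prop:limsup} now give $S^*\ne\emptyset$ and $f(x_k)\to f^*$. Each weak cluster point is feasible by Lemma~\ref{le:feas}, and is then optimal by the weak lower semicontinuity of $f$. Finally, a bounded sequence with only one weak cluster point converges weakly.
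\end{proof}

\section{Necessity of the Stepsize Condition}\label{sec:sharp}

In this section $\dim\HH=\infty$ and \eqref{eq:S} fails. We construct a problem on which every $s$-admissible method behaves as follows. During a block of iterations with very large total stepsize, a small slope of the objective draws the iterates towards an infeasible point whose residual is too small to matter yet. During the next block the projections take effect and push the iterates to a point with a worse objective value. This second block has too little total stepsize for the subgradient steps to compensate.

One constraint lies in a hyperplane and the other is an epigraph over that hyperplane. This way of slowing down projections is familiar from Hundal's example \cite{Hundal,MR}.

\subsection{The Construction}

Put $A=800/\mu$ and $\theta=1/(400sA)$. By Lemma~\ref{le:theta} there is $R\ge1$ with $\Phi_\theta(R)=\infty$. For $j\ge1$ let
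\[
\alpha=\frac1{50R},\qquad\delta_j=4^{-j^2},\qquad T_j=\frac{1200}{\alpha\delta_j}.
\]
Note that $\sum_j\delta_j<\frac12$ and $\eta_j:=2\delta_j^{-1}\sum_{i>j}\delta_i\to0$.

For each $j$ there are integers $l_j<m_j<n_j$, with $l_j$ as large as we wish, such that
\begin{equation}\label{eq:blocks}
m_j-l_j\le\theta(n_j-m_j),\qquad T_j\le\Lambda(l_j,m_j)\le T_j+1,\qquad\Lambda(m_j,n_j)\le R.
\end{equation}
Indeed, take any $k_0$ such that $\lambda_k\le1$ for $k\ge k_0$. Choose a triple $l,m,n$ in the definition of $\Phi_\theta(R)$ with $\Lambda(l,m)>T_j+\Lambda(0,k_0)$, and increase $l$ to the largest value for which $\Lambda(l,m)\ge T_j$. This value is at least $k_0$, and \eqref{eq:blocks} follows.

We choose these triples and numbers $\varepsilon_j>0$ recursively. Given $\varepsilon_1,\dots,\varepsilon_{j-1}$, let $\Gamma_j=1+4\sum_{i<j}\varepsilon_i^{-1}$. Choose a triple satisfying \eqref{eq:blocks} with $l_j\ge j$ and $\Gamma_j^2(T_j+1)\sup_{k\ge l_j}\lambda_k\le1/j$, and set
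\[
\varepsilon_j=\Bigl(\frac{A}{n_j-m_j}\Bigr)^{1/2}.
\]
Then
\begin{equation}\label{eq:small}
\Gamma_j^2\sum_{k=l_j}^{m_j-1}\lambda_k^2\le\frac1j,\qquad 2s(m_j-l_j)\varepsilon_j^2\le\frac1{200}.
\end{equation}
In particular $\varepsilon_j<1$. Also $m_j-l_j\to\infty$ and $n_j-m_j\to\infty$, because $T_j\to\infty$.

Let $b,e_0,e_1,e_2,\dots$ be orthonormal vectors in $\HH$. Define $C_i=\HH$ for $i\ge3$, and
\begin{align*}
C_1&=\Bigl\{ue_0+\sum_{i\ge1}y_ie_i:\ 0\le u\le1,\ \sum_{i\ge1}y_i^2\le1\Bigr\},\\
C_2&=\{x\in\HH:\ \varepsilon_i\langle x,e_i-e_0\rangle\le\langle x,b\rangle\ \text{for all }i\ge1\},\\
f(x)&=\alpha\Bigl\langle x,\ e_0-\sum_{i\ge1}\delta_ie_i\Bigr\rangle.
\end{align*}
The sets are closed and convex. The function $f$ is $1$-Lipschitz, so \eqref{eq:Lip} holds with $L=1$. The feasible set consists of the points of $C_1$ with $y_i\le u$ for all $i$. At such a point
\begin{equation}\label{eq:onC}
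f(x)=\alpha\Bigl(1-\sum_i\delta_i\Bigr)u+\alpha\sum_i\delta_i(u-y_i)\ge\frac{\alpha u}2.
\end{equation}
The middle expression vanishes only when $u$ and all $y_i$ do. Hence $f^*=0$ and $S^*=\{0\}$.

\begin{lemma}\label{le:geom}
Let $x\in\HH$ and write $x'=P_{C_1}x=ue_0+\sum_iy_ie_i$. For every $j\ge1$,
\begin{enumerate}
\item[(i)] $\rho(e_j)\le\varepsilon_j$;
\item[(ii)] $y_j-u\le4\rho(x)/\varepsilon_j$;
\item[(iii)] $f(x)-f(e_j)\ge\frac12\alpha\delta_j\bigl(\|x'-e_j\|^2-\eta_j\bigr)-\Gamma_j\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $e_j\in C_1$ and $e_j+\varepsilon_jb\in C_2$.

(ii) The functional $\langle\cdot,\varepsilon_j(e_j-e_0)-b\rangle$ has norm at most $2$ and is nonpositive on $C_2$. Its value at $x'$ is therefore $\varepsilon_j(y_j-u)\le2d_{C_2}(x')\le4\rho(x)$.

(iii) Use (ii) for the indices $i<j$, the bound $y_i\le1$ for $i>j$, and $1-\sum_{i<j}\delta_i\ge\delta_j$. This gives
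\begin{align*}
\frac{f(x')-f(e_j)}\alpha&=u-\sum_{i<j}\delta_iy_i+\delta_j(1-y_j)-\sum_{i>j}\delta_iy_i\\
&\ge\delta_j(u+1-y_j)-\tfrac12\delta_j\eta_j-(\Gamma_j-1)\rho(x).
\end{align*}
It remains to note that $\|x'-e_j\|^2\le u^2+2-2y_j\le2(u+1-y_j)$, that $\alpha\le1$, and that $f(x)\ge f(x')-\rho(x)$.
\end{proof}

\subsection{Behaviour of the Iterates}

Run any $s$-admissible method on this problem from any starting point. The iterates are bounded by Proposition~\ref{prop:bounded}. Lemmas~\ref{le:feas} and~\ref{le:liminf} give
\begin{equation}\label{eq:apriori}
\rho(x_k)\to0,\qquad\liminf_{k\to\infty}f(x_k)=0.
\end{equation}
In the next two proofs we write $l,m,n$ for $l_j,m_j,n_j$. The symbol $o(1)$ refers to $j\to\infty$ and is uniform over the iteration numbers in $[l,n]$.

\begin{lemma}\label{le:charge}
We have $\limsup_{j\to\infty}\|x_{m_j}-e_j\|\le\frac1{10}$.
\end{lemma}

\begin{proof}
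Put $h_k=\|x_k-e_j\|^2$. By \eqref{eq:apriori}, for $k\ge l$,
\[
h_k=\|P_{C_1}x_k-e_j\|^2+o(1)\le5+o(1).
\]
Lemma~\ref{le:geom}(iii) and the inequality $2\lambda_k\Gamma_j\rho(x_k)\le\mu\rho(x_k)^2+\Gamma_j^2\lambda_k^2/\mu$ yield
\[
2\lambda_k[f(x_k)-f(e_j)]+\mu\rho(x_k)^2\ge\alpha\delta_j\lambda_k\bigl(h_k-o(1)\bigr)-\Gamma_j^2\lambda_k^2/\mu.
\]
For $l\le i\le m-s$, insert this into \eqref{eq:key} on $[i,m)$ with $z=e_j$. By Lemma~\ref{le:geom}(i), \eqref{eq:small} and the bound $\alpha\delta_j\Lambda(l,m)\le1201$, we get
\begin{equation}\label{eq:h}
h_m+\alpha\delta_j\sum_{k=i}^{m-1}\lambda_kh_k\le h_i+\frac1{200}+o(1).
\end{equation}
In particular, $h_i\ge h_m-\frac1{200}-o(1)$ for all these $i$. Use this lower bound in the sum in \eqref{eq:h} for $i=l$, discarding the last $s-1$ terms. Since $\alpha\delta_j\Lambda(l,m-s+1)\to1200$, we find
\[
1200\Bigl(h_m-\frac1{200}\Bigr)\le h_l+\frac1{200}+o(1)\le6+o(1).
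\]
Thus $h_m\le\frac1{100}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The point $z=e_0+e_j$ is feasible, and $f(z)\le\alpha$. By Lemma~\ref{le:charge}, $\|x_m-z\|\le1.1+o(1)$. By \eqref{eq:apriori}, $f(x_k)\ge-o(1)$ for $k\ge m$. Since $\Lambda(m,n)\le R$, we also have $\sum_{k=m}^{n-1}\lambda_k^2=o(1)$. Hence, for large $j$ and $m+s\le i\le n$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:discharge}
\|x_i-z\|^2+\mu\sum_{k=m}^{i-1}\rho(x_k)^2\le1.21+2\alpha R+o(1)\le1.28.
\end{equation}
The case $i=n$ shows that for large $j$ there is $k_j\in[m+s,n)$ with
\[
\rho(x_{k_j})^2\le\frac{1.28}{\mu(n-m-s)}\le\frac2{\mu(n-m)}=\frac{\varepsilon_j^2}{400}.
\]
Write $P_{C_1}x_{k_j}=ue_0+\sum_iy_ie_i$. Lemma~\ref{le:geom}(ii) gives $y_j-u\le0.2$. On the other hand, $z\in C_1$, so \eqref{eq:discharge} with $i=k_j$ gives
\[
(1-u)+(1-y_j)\le\sqrt2\,\|P_{C_1}x_{k_j}-z\|\le\sqrt2\,\|x_{k_j}-z\|\le1.6.
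\]
Adding these two bounds, we obtain $u\ge0.1$, and therefore $\langle x_{k_j},e_0\rangle\ge0.1-o(1)$.

Let $\bar x$ be a weak cluster point of $\{x_{k_j}\}$. Since $k_j\to\infty$, it is a weak cluster point of $\{x_k\}$, and $\bar x\in C$ by Lemma~\ref{le:feas}. Moreover $\langle\bar x,e_0\rangle\ge0.1$, so $f(\bar x)\ge\alpha/20$ by \eqref{eq:onC}. Thus $\bar x$ is not optimal. As $f$ is weakly continuous, $\limsup_kf(x_k)\ge\alpha/20>f^*$.
\end{proof}

\begin{remark}
In this example $d_C(e_j)\ge1/\sqrt2$, so $d_C(x_k)\not\to0$ by Lemma~\ref{le:charge}. Thus $\rho$ cannot be replaced by $d_C$ in Lemma~\ref{le:feas}. In particular, the assertion in \cite[Remark~5.1]{XR} that $d_C(x_k)\to0$ persists in infinite dimensions requires a further hypothesis. The feasibility of weak cluster points, which is deduced from it there, is correct by Lemma~\ref{le:feas}.
\end{remark}

\section{Generalizations}\label{sec:gen}

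\subsection{Other Controls and Stepsizes}

The proofs used only $s$-admissibility. Both main theorems therefore cover almost cyclic, block-iterative and dynamic string-averaging projections, including adaptive choices of the strings and weights.

Condition \eqref{eq:S} restricts more than the speed of decay. Suppose that $\{\lambda_k\}$ is nonincreasing and $\sup_m\lambda_{m-1}/\lambda_m=\infty$. For $p=\min\{m,\lfloor1/\lambda_m\rfloor\}$ we have $\Lambda(m,m+p)\le1$, while
\[
\Lambda(m-p,m)\ge\min\{\Lambda(0,m),\lfloor1/\lambda_m\rfloor\lambda_{m-1}\}
\]
is unbounded. So Theorem~\ref{th:sharp} also applies to some stepsizes that tend to zero arbitrarily slowly.

Without any monotonicity, \eqref{eq:W} is sufficient for the conclusion of Theorem~\ref{th:main} by Proposition~\ref{prop:limsup}, and \eqref{eq:S} is necessary by Theorem~\ref{th:sharp}. We do not know whether \eqref{eq:S} alone suffices in that generality. We also make no claim about the convergence of the whole sequence when there are several solutions.

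\subsection{Relaxed Projection Algorithms}

Suppose that $C_i=\{x:c_i(x)\le0\}$, where $c_i:\HH\to\RR$ is convex and bounded on bounded sets. The relaxed algorithms of \cite[Section~6]{XR} replace $C_i$ at iteration $k$ by the larger set
\[
C_i^k=\{x\in\HH:\ c_i(x_k)+\langle\xi_i^k,x-x_k\rangle\le0\},\qquad\xi_i^k\in\partial c_i(x_k).
\]
Our analysis applies when each inequality separately can be satisfied strictly. A common Slater point is not needed.

\begin{theorem}
Suppose that for each $i$ there is $w_i\in\HH$ with $c_i(w_i)<0$. Then Theorem~\ref{th:main} remains true when $P_{C_i}$ is replaced by $P_{C_i^k}$ in $V_{k+1}$.
\end{theorem}

\begin{proof}
If $c_i(x_k)>0$, then $c_i(x_k)=\|\xi_i^k\|\,d_{C_i^k}(x_k)$. By convexity, $x_k+t(w_i-x_k)\in C_i$ for $t=c_i(x_k)/(c_i(x_k)-c_i(w_i))$. Hence
\[
d_{C_i}(x_k)\le\frac{\|x_k-w_i\|\,\|\xi_i^k\|}{|c_i(w_i)|}\,d_{C_i^k}(x_k)\le\gamma\,d_{C_i^k}(x_k)
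\]
for a constant $\gamma\ge1$, because the iterates and the subgradients $\xi_i^k$ are bounded. This estimate is trivial if $c_i(x_k)\le0$.

Consequently Lemma~\ref{le:step}(i) holds with its second bound multiplied by $\gamma$. Lemma~\ref{le:step}(ii) is unchanged, since $d_{C_i^k}(z)\le\rho(z)$. Proposition~\ref{prop:key} then holds with $\mu/\gamma^2$ in place of $\mu$. The proof of Lemma~\ref{le:feas} and the proofs in Section~\ref{sec:conv} use the projection step only through these statements, so they apply as written.
\end{proof}

\end{document}
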